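# A Subquadratic Sample Complexity for Inverse Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a state reward under which a given policy is the unique optimal policy of an unknown Markov Decision Process (MDP) with $n$ states and $k$ actions. The data are one trajectory with random actions, and some bounded reward is assumed to achieve margin $\beta$. Learning the dynamics takes order $n^2k$ transitions. We show that an exactly correct reward can be found from far fewer. When all transition probabilities are of order $1/n$, the minimax sample complexity is
$$\frac{nk}{\beta^2}\,\min\Big\{n,\ \sqrt n+\frac1{\beta^2}\Big\}$$
up to one logarithm, and linear programming attains it. For fixed $\beta$ and transition probabilities between $1/(2n)$ and $p$, we show that $\tilde O(\sqrt p\,n^2k)$ transitions suffice. This is tight for $p\le n^{-2/3}$ and for constant $p$. In contrast, a bounded reward that keeps a constant fraction of the margin requires $\Omega(n^2k/\beta^2)$ transitions.

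## 1 Introduction

In the formulation of Ng and Russell [1], inverse reinforcement learning (IRL) asks for a reward on the states of an MDP that makes the policy of an expert optimal. If the reward is to be used to reproduce the expert, then no other policy should be optimal. The rewards with this property form an open polyhedral cone. Its facets depend on the transition probabilities, which are known only through samples.

Komanduru and Honorio [2] introduced a margin condition for this problem. With margin $\beta_1$ for a reward of unit $\ell_1$ norm, they proved an upper bound of order $n^2\log(nk)/\beta_1^2$, up to reachability and horizon factors. In [3] they used spherical codes around the uniform transition matrix to prove a lower bound of order $n\log n$ at $\beta_1\asymp n^{-3/2}$.

Later work has mostly addressed other objectives. Metelli, Lazzati and Restelli [4] showed that estimating the whole set of feasible state-action rewards takes order $n^2k$ samples. They also observed that the feasible set of state-only rewards is discontinuous in the dynamics. The offline bounds of Zhao, Wang and Bai [5] are also quadratic in $n$ for unrestricted rewards. Schlaginhaufen and Kamgarpour [6] obtain fast rates in the number of expert demonstrations.

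The quantity $n^2k$ is the cost of learning the dynamics. We ask whether that cost is needed to find one point of the cone. We normalize the margin $\beta$ by the sup norm, the norm in which rewards are bounded in [1, 4, 5]. This covers dense rewards, whose $\ell_1$ margin can be $n$ times smaller. For the nearly uniform dynamics considered in [3], the answer has three regimes, each tight up to one logarithm.

| Margin | Transitions needed |
|---|---|
| $\beta\ge n^{-1/4}$ | $n^{3/2}k/\beta^2$ |
| $n^{-1/2}\le\beta\le n^{-1/4}$ | $nk/\beta^4$ |
| $\beta\le n^{-1/2}$ | $n^2k/\beta^2$ |

For fixed $\beta$, the estimator observes only about $\sqrt n$ of the $n$ possible successors of each state-action pair. Its output nevertheless satisfies every true Bellman inequality. A polynomial saving persists whenever the largest transition probability is polynomially small, and only then. At the margin used in [3], our lower bound raises $n\log n$ to $n^3k$. We know of no earlier result that recovers an exactly correct dense state reward from $o(n^2k)$ passive samples.

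Several ingredients come from other areas.

- Estimating inner products from about $\sqrt n$ samples is familiar from distribution testing [7] and from estimating learnability [8]. There the output is a number or a decision, while here it must solve the unknown system of inequalities.
- Our output is correct despite being mostly noise, which resembles benign overfitting [9].
- One of our ensembles hides a signal under heavy coordinates, as in lower bounds for closeness testing [7, 10, 11].
- Another uses Šidák's inequality [12] as it is used in vector balancing [13].

Section 2 fixes the notation. Section 3 constructs the ensembles, and Section 4 derives the lower bounds. Section 5 gives the estimators and the resulting sample complexity. Two proofs are deferred to the appendix.

## 2 Preliminaries and Notation

An IRL problem consists of

- a set of $n$ states and a set of $k\ge2$ actions $a_1,\dots,a_k$;
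- unknown right stochastic matrices $P_a$, with rows $P_a(s)$;
- a known discount factor $\gamma\in(0,1)$.

The expert plays $a_1$ in every state. For a reward $R\in\mathbb R^n$, its value function is $V_R=(I-\gamma P_{a_1})^{-1}R$. For $z=(s,a)$ with $a\ne a_1$, put
$$f_z=P_{a_1}(s)-P_a(s),\qquad \mu(R)=\min_z f_zV_R .$$
The expert's policy is the unique optimal policy exactly when $\mu(R)>0$ [1, 2]. We then call $R$ *correct*.

**Definition 2.1.** A problem is *$\beta$-separable* if $\mu(R)\ge\beta$ for some $R$ with $\|R\|_\infty\le1$. It is *$B$-diffuse* if every transition probability lies in $[\frac1{2n},\frac Bn]$.

A $\beta$-separable problem is $(\beta/n)$-strictly separable in the sense of [2, 3]. The lower limit $1/(2n)$ plays the role of the reachability assumption in [2]. The upper limit is vacuous when $B=n$.

As in [3], the estimator observes one trajectory with a uniform initial state and independent uniform actions. It may output any $R\in\mathbb R^n$. Let $m^*$ be the least number of transitions from which some estimator is correct with probability at least $3/4$ on every $\beta$-separable, $B$-diffuse problem.

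The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $n\ge n_0$ and $0<\beta\le\beta_0$ for suitable absolute constants $n_0,\beta_0$, and $2\le B\le n$. For a failure probability $\delta\le1/4$, put $L=\log(nk/\delta)$. We write $u$ for the uniform distribution on states, and $\operatorname{sp}(y)=\max y-\min y$. No constant depends on $\gamma$.

**Lemma 2.1.** *In a diffuse problem, $|f_zV_y|\le\operatorname{sp}(V_y)\le2\operatorname{sp}(y)$ for all $y$ and $z$. If the problem is also $\beta$-separable, there is $V^*$ with $\|V^*\|_\infty\le2$ and $f_zV^*\ge\beta$ for all $z$.*

*Proof.* The first inequality holds because $f_z$ is a difference of probability vectors. Every row of $P_{a_1}$ dominates $u/2$, so $\operatorname{sp}(P_{a_1}V)\le\operatorname{sp}(V)/2$. Applying this to $V_y=y+\gamma P_{a_1}V_y$ gives the second inequality. For $V^*$, take the value function of a separating reward and subtract its midrange. ∎

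We realize the trajectory as follows. Each state-action pair has its own independent list of i.i.d. successors, and each visit to the pair reads the next entry.

In a diffuse problem, each step visits a given pair with conditional probability at least $1/(2nk)$. By Chernoff's bound, if $N\ge L$, then $CnkN$ transitions reveal the first $3N$ entries of every list with probability at least $1-\delta$. For upper bounds we may therefore work with three independent empirical kernels $\bar P,\tilde P,\hat P$, each formed from $N$ samples per pair. The same accents mark quantities computed from them.

## 3 Geometric Construction

We first embed cones into MDPs. Let $\ell$ be the power of two with $n/16<\ell\le n/8$. Choose $4\ell$ distinct states $e_i^\pm,h_i^\pm$ for $1\le i\le\ell$. Call the remaining states *probes*. There are at least $4\ell$ of them.

For $t\in\mathbb R$ and $y\in\mathbb R^\ell$, let $[t,y]$ be the row vector that equals $\pm t/\ell$ at $e_i^\pm$, equals $\pm y_i/\ell$ at $h_i^\pm$, and vanishes on probes. To a reward $R$ we associate
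$$W=\frac1\ell\sum_i\big(R(e_i^+)-R(e_i^-)\big),\qquad r_i=R(h_i^+)-R(h_i^-).$$
We write $\langle y,r\rangle=\ell^{-1}\sum_iy_ir_i$.

**Lemma 3.1.** *Suppose $P_{a_1}(s)=u$ at every state that is not a probe.*

*(a) Every reward satisfies $[t,y]V_R=tW+\langle y,r\rangle$.*

*(b) For $v\in[-1,1]^\ell$, some reward with $\|R\|_\infty\le1$ has value $\pm1/2$ at $e_i^\pm$, value $\pm v_i/2$ at $h_i^\pm$, and value $0$ at probes. It satisfies $[t,y]V_R=t+\langle y,v\rangle$.*

*Proof.* Off the probes, $V_R-R$ equals the constant $\gamma uV_R$. The vector $[t,y]$ is supported there and sums to zero, which gives (a). For (b), let $V$ be the stated vector and take $R=(I-\gamma P_{a_1})V$. ∎

We call the reward in (b) the *witness* $v$.

In the *base problem*, all expert rows equal $u$ and all other rows equal $u-[\frac1{32},0]$. It is $2$-diffuse, and every witness has margin $1/32$. Each ensemble below changes only some rows at probes. No row will put mass above $1/n$ on a probe. Hence, in $m$ transitions,
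$$\text{each pair at a probe is visited at most } m/(nk)\text{ times in expectation.}\tag{3.1}$$

### The Hadamard ensemble

In this ensemble, known constraints limit the length of the reward. One hidden constraint requires it to correlate with an unknown vector.

Let $q$ be the largest power of two at most $\min\{\ell,(32\beta)^{-2}\}$. Let $J$ be the largest power of two at most $\min\{B,\ell/q\}$. Put $d=Jq$, so that
$$c\min\{n,B/\beta^2\}\le d\le\ell .$$
In particular, $d$ is as large as we wish if $n_0$ is large and $\beta_0$ is small.

Split $\{1,\dots,\ell\}$ into $d$ equal groups, and split the groups into $J$ blocks of $q$. We identify $\mathbb R^d$ with the vectors that are constant on groups, and we write $\bar r\in\mathbb R^d$ for the group averages of $r$. Let $Q$ be the orthogonal $d\times d$ matrix whose $J$ diagonal blocks are Hadamard matrices divided by $\sqrt q$.

For each row $Q_i$ and each sign, put
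$$f=\tfrac1{32}\big[\,2/\sqrt q,\ \pm J\sqrt q\,Q_i\,\big].$$
Let $f^+$ and $f^-$ be its positive and negative parts, and assign $f$ to a probe of its own. At that probe, the expert row is $(1-\|f^+\|_1)u+f^+$ and every other row is $(1-\|f^+\|_1)u+f^-$. By Lemma 3.1(a),
$$fV_R=\frac{2W\pm(Q\bar r)_i}{32\sqrt q}.\tag{3.2}$$

At one further probe, give action $a_2$ the row $u-\beta[-1,20x]$. Here $x$ is a standard Gaussian vector in $\mathbb R^d$ conditioned on
$$\mathcal E=\{\|x\|_\infty\le5,\ \|Qx\|_\infty\le5,\ \|x\|_2^2\ge d/2\}.$$

**Lemma 3.2.** *These problems are $B$-diffuse and $\beta$-separable. Any fixed reward is correct with probability at most $e^{-d/6400}$ over $x$.*

*Proof.* The vectors in (3.2) have $\|f^+\|_1\le3/32$ and $\|f\|_\infty\le B/(2n)$. The hidden row differs from $u$ by at most $1600\beta/n$ in each entry. So the problems are $B$-diffuse.

The witness $x/5$ gives at least $1/(32\sqrt q)\ge\beta$ on the constraints (3.2). It gives $\beta(4\|x\|_2^2/d-1)\ge\beta$ on the hidden constraint, and $1/32$ on the others.

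By (3.2), a correct reward has $W>0$ and $\|\bar r\|_2=\|Q\bar r\|_2\le2W\sqrt d$. It must also satisfy $x\cdot\bar r>Wd/20$. For an unconditioned Gaussian $x$, this has probability at most $e^{-d/3200}$.

Šidák's inequality [12] states that centered jointly Gaussian variables satisfy $\Pr(|X_i|\le t_i\ \forall i)\ge\prod_i\Pr(|X_i|\le t_i)$. Combining it with the chi-squared lower tail bound gives
$$\Pr(\mathcal E)\ge(1-10^{-6})^{2d}-e^{-d/16}\ge e^{-d/6400}$$
for large $d$. Dividing by $\Pr(\mathcal E)$ completes the proof. ∎

### The slab ensemble

In this ensemble, the correlation of the reward with an unknown vector $\xi$ is confined from both sides. The estimator must then know the length of $\xi$.

Let $1\le b\le\min\{B,(n\beta^4)^{1/3}\}$. Independently for each $i$, with probability $1/b$, put mass $b/(4n)$ on each of $h_i^+$ and $h_i^-$. Call the resulting measure $M$ the *mask*.

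Let $x,x'$ be independent and uniform in $\{\pm1\}^\ell$. Take $\xi=x$ under prior $0$, and $\xi=x+x'$ under prior $1$. At two probes $s_1,s_2$, use the following measures, each divided by their common mass $1+\|M\|_1$:
$$\begin{aligned}(s_1,a_1),\ (s_2,a_1)&:\quad u+M,\\ (s_1,a_2)&:\quad u+M-3\beta[-1,3\xi],\\ (s_2,a_2)&:\quad u+M-3\beta[2,-3\xi].\end{aligned}\tag{3.3}$$

**Lemma 3.3.** *Under either prior, the problem is $B$-diffuse and $\beta$-separable with probability at least $1-Cn^{-2/3}$. Every correct reward satisfies*
$$W<3\langle\xi,r\rangle<2W.\tag{3.4}$$

*Proof.* Lemma 3.1(a) gives (3.4).

The mass $\|M\|_1$ has mean at most $1/16$ and variance at most $b/n$. Under prior $1$, $\langle\xi,\xi\rangle$ has mean $2$ and variance $4/\ell$. By Chebyshev's inequality, $\|M\|_1\le1/2$ and $\langle\xi,\xi\rangle\ge1$ with the stated probability.

The perturbations in (3.3) are at most $288\beta/n\le1/(4n)$ in each entry. So the normalized entries lie between $1/(2n)$ and $(5+b)/(4n)\le B/n$.

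Take the witness $v=\xi/(2\langle\xi,\xi\rangle)$. On each of the two new constraints it gives $(3\beta/2)/(1+\|M\|_1)\ge\beta$. Its value function has integral zero under both $u$ and $M$, so every other constraint still gives $1/32$. ∎

## 4 Analysis of the Construction and Lower Bounds

**Lemma 4.1.** *Consider a random problem satisfying (3.1) in which only one row varies. Suppose this row is at a probe and is within $1600\beta/n$ of $u$ in each entry. Suppose any fixed output is acceptable with probability at most $e^{-D}$, where $D\ge6$. Then an estimator whose output is acceptable with probability at least $3/4$ needs $m\ge c\,nkD/\beta^2$ transitions.*

*Proof.* Put $\theta=1600\beta$ and $N=\lfloor D/(2\theta^2)\rfloor$. Consider the event that the output is acceptable and at most $N$ entries of the hidden list are read.

If the first $N$ entries were drawn from $u$ instead, the event would have probability at most $e^{-D}$, since the data would be independent of the problem. The likelihood ratio for these entries has second moment at most $(1+\theta^2)^N\le e^{D/2}$. By Cauchy–Schwarz, the true probability of the event is at most $e^{-D/4}\le1/4$.

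Thus more than $N$ entries are read with probability at least $1/2$. By (3.1), $m\ge nk(N+1)/2$. ∎

**Theorem 4.1.** $\displaystyle m^*\ge c\,\frac{nk}{\beta^2}\min\Big\{n,\frac B{\beta^2}\Big\}.$

*Proof.* Apply Lemma 4.1 to the Hadamard ensemble, with $D=d/6400$ from Lemma 3.2. ∎

The same lemma shows that keeping a fraction of the margin is expensive even for nearly uniform dynamics.

**Theorem 4.2.** *Let $C/\sqrt n\le\varrho\le1$. Suppose an estimator returns $R\neq0$ with $\mu(R)\ge\varrho\beta\|R\|_\infty$, with probability at least $3/4$ on every $\beta$-separable, $2$-diffuse problem. Then $m\ge c\varrho^2n^2k/\beta^2$.*

*Proof.* In the base problem, replace one non-expert row at a probe by $u-\beta[0,x]$, with $x$ uniform in $\{\pm1\}^\ell$. The witness $x$ has margin $\beta$.

An acceptable reward, scaled so that $\|R\|_\infty=1$, has $|r_i|\le2$ and $\langle x,r\rangle\ge\varrho$. For fixed $R$, Hoeffding's inequality bounds the probability of this by $e^{-\varrho^2\ell/8}$. Now apply Lemma 4.1. ∎

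We turn to the slab ensemble. Put $N=\lfloor c_1\sqrt{bn}/\beta^2\rfloor$. Let $Z$ consist of independent Poisson counts, one for each state and each of the four pairs in (3.3). Their means are $2N$ times the unnormalized measures.

**Lemma 4.2.** *If $c_1$ is a small enough absolute constant, the laws of $(x,Z)$ under the two priors are within $0.01$ in total variation.*

The proof is in Appendix A.1. The lemma says that $x'$ cannot be detected, even by an observer who knows $x$. An estimator must therefore respond to each of $x$ and $x'$ as though it were the whole signal, and so it overshoots on their sum.

**Theorem 4.3.** $\displaystyle m^*\ge c\,\frac{nk}{\beta^2}\min\big\{\sqrt{Bn},\,(n\beta)^{2/3}\big\}.$

*Proof.* If $n\beta^4<1$, then $(n\beta)^{2/3}\le\min\{n,\beta^{-2}\}$ and Theorem 4.1 applies. Otherwise take $b=\min\{B,(n\beta^4)^{1/3}\}$, so that $\sqrt{bn}$ is the minimum in the statement. Suppose an estimator succeeds with $m\le nkN/400$.

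From $Z$, form the four hidden lists by putting the points of each pair in random order. Given their lengths, these lists are i.i.d. samples from the normalized rows. All other rows are known and are the same under both priors. We can thus simulate the trajectory and run the estimator, returning $0$ if a list runs out.

Each list is shorter than $N$ with probability at most $e^{-N/4}$. By (3.1), the probability that some list is read more than $N$ times is at most $0.01$.

Let $A(\xi)$ be the event that the output satisfies (3.4). By Lemma 3.3, for large $n$,
$$\Pr\nolimits_0(A(x))\ge0.73,\qquad \Pr\nolimits_1(A(x+x'))\ge0.73.$$
Lemma 4.2 gives $\Pr_1(A(x))\ge0.72$. By symmetry, $\Pr_1(A(x'))\ge0.72$. Hence under prior $1$ all three events occur together with positive probability. But $A(x)$ and $A(x')$ imply $3\langle x+x',r\rangle>2W$, which contradicts $A(x+x')$. ∎

## 5 Reward Estimation and Sample Complexity of IRL

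Each of our estimators starts from a compact set $\mathcal V$ of candidate value functions, chosen independently of $\hat P$. It returns
$$\hat R=(I-\gamma\hat P_{a_1})\hat V,\qquad \hat V\in\arg\max_{V\in\mathcal V}\ \min_z\hat f_zV.\tag{5.1}$$
In this section, all problems are $\beta$-separable and $B$-diffuse.

**Lemma 5.1.** *Let $t>0$. Suppose that*

*(i) some $V^\circ\in\mathcal V$ has $f_zV^\circ\ge t$ for all $z$, and*

*(ii) $|(\hat P_a(s)-P_a(s))V|\le t/10$ for all $s$, $a$ and $V\in\mathcal V$.*

*Then $\mu(\hat R)\ge t/5$.*

*Proof.* We have $\min_z\hat f_z\hat V\ge\min_z\hat f_zV^\circ\ge0.8t$, so $f_z\hat V\ge0.6t$ for all $z$. Also $V_{\hat R}=\hat V+V_y$, where $y=\gamma(P_{a_1}-\hat P_{a_1})\hat V$. Since $\operatorname{sp}(y)\le0.2t$, Lemma 2.1 gives $|f_zV_y|\le0.4t$. ∎

The first choice of $\mathcal V$ amounts to learning the dynamics.

**Theorem 5.1.** *Let $\mathcal V=[-2,2]^n$ and $N\ge C(n+L)/\beta^2$. With probability at least $1-\delta$, we have $\mu(\hat R)\ge\beta/5$ and $\|\hat R\|_\infty\le4$.*

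*Proof.* Lemma 2.1 gives (i) with $t=\beta$. Hoeffding's inequality and a union bound over the rows and the $2^n$ vertices of $\mathcal V$ give (ii). The norm bound follows from (5.1). ∎

The second choice uses the noisy constraints themselves as candidates. Then (5.1) is a linear program whose coefficients $n\hat f_{z'}\cdot\tilde f_z$ are scaled, signed counts of collisions between two samples. It requires no knowledge of $\beta$ or $B$.

**Theorem 5.2.** *Let $\mathcal V$ be the convex hull of the vectors $n\tilde f_z$. If*
$$N\ge CL\Big(\frac{\sqrt{Bn}}{\beta^2}+\frac{B^2}{\beta^4}\Big),$$
*then $\hat R$ is correct with probability at least $1-\delta$.*

*Proof.* We verify the conditions of Lemma 5.1 with $t=\beta^2/8$.

Let $f^\circ=\sum_z\alpha_zf_z$ be the point of least Euclidean norm in the convex hull of the $f_z$. Since $f^\circ V^*\ge\beta$ and $\|V^*\|_2\le2\sqrt n$, we have $n\|f^\circ\|_2^2\ge\beta^2/4$. Minimality gives $f_{z'}\cdot f^\circ\ge\|f^\circ\|_2^2$ for every $z'$.

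The entries of $nf_{z'}$ are bounded by $B$. By Hoeffding's inequality, with probability at least $1-\delta/3$,
$$|nf_{z'}\cdot(\tilde f_z-f_z)|\le CB\sqrt{L/N}\le\beta^2/8\qquad\text{for all }z,z'.$$
So $V^\circ=n\sum_z\alpha_z\tilde f_z$ satisfies (i).

For (ii), by linearity it is enough to obtain error $t/20$ for each vector $V=n\tilde P_{a'}(s')$. By Chernoff's bound, with probability at least $1-\delta/3$, all these vectors have entries in $[0,\Lambda]$, where $\Lambda=C(B+nL/N)$.

Condition on such a $\tilde P$. Under any true row, $V$ has mean at most $B$, and hence second moment at most $B\Lambda$. Apply Bernstein's inequality and take a union bound over pairs of rows. With probability at least $1-\delta/3$, every error is at most
$$C\Big(\sqrt{\frac{B\Lambda L}N}+\frac{\Lambda L}N\Big)\le C\Big(B\sqrt{\frac LN}+\frac{L\sqrt{Bn}}N+\frac{BL}N+\frac{nL^2}{N^2}\Big)\le\frac t{20}.\qquad∎$$

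For large $B$, the term $B^2$ can be avoided by treating frequently reached states separately.

**Theorem 5.3.** *For every $2\le B\le n$, there is a set $\mathcal V$, determined by $\bar P,\tilde P,B,\beta$ and $\delta$, for which $\hat R$ is correct with probability at least $1-\delta$ whenever $N\ge CL^5\sqrt{Bn}/\beta^4$.*

The proof is in Appendix A.2. We do not claim that this last estimator runs in polynomial time.

We now combine the bounds, taking $\delta=1/8$ and $m=CnkN$.

**Corollary 5.1.** *Up to a factor $O(\log(nk))$, and uniformly in $\gamma$,*
$$m^*\asymp\frac{nk}{\beta^2}\times\begin{cases}\min\{n,\ \sqrt n+\beta^{-2}\}&\text{if }B=O(1),\\[2pt] \sqrt{Bn}&\text{if }B\le(n\beta^4)^{1/3},\\[2pt] n&\text{if }B\ge n\beta^2.\end{cases}$$

*Proof.* The upper bounds are Theorems 5.1 and 5.2. In the second case we use $B^2/\beta^4\le\sqrt{Bn}/\beta^2$.

In the first case, the lower bound is Theorem 4.3 if $\beta\ge n^{-1/4}$, and Theorem 4.1 otherwise. The second and third lower bounds are Theorems 4.3 and 4.1, respectively. ∎

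Taking $\beta\asymp n^{-1/2}$ gives the lower bound $\Omega(n^3k)$ at the strict separability $\beta_1\asymp n^{-3/2}$ used in [3].

**Corollary 5.2.** *Fix $\beta$, and let $p=B/n$ be the bound on the transition probabilities. With constants depending only on $\beta$,*
$$c_\beta\big(\min\{\sqrt p,\ n^{-1/3}\}+p\big)\ \le\ \frac{m^*}{n^2k}\ \le\ C_\beta\sqrt p\,\log^5(nk).$$

*Proof.* Combine Theorems 4.1, 4.3 and 5.3. ∎

Thus, for $k$ polynomial in $n$, IRL is polynomially cheaper than learning the dynamics if and only if $p$ is polynomially small. The two bounds do not match for $n^{-2/3}\ll p\ll1$, and we leave the exact exponent in that range open.

Theorems 4.2 and 5.1 show that a bounded reward with margin $\beta/20$ costs $\tilde\Theta(n^2k/\beta^2)$ transitions for every $B$. Reproducing the policy exactly and recovering a reward with a comparable margin can therefore differ in cost by a factor of about $\sqrt n$.

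## A Omitted Proofs

### A.1 Proof of Lemma 4.2

Condition on $x$. The counts away from the states $h_i^\pm$ have the same law under both priors and are independent of the rest. The remaining counts form $\ell$ independent blocks of eight, one block for each $i$.

Fix a block, and let $\Pi(\lambda)$ denote the product Poisson law with mean vector $\lambda$. Let $\lambda_0$ be the mean vector when there is no mask and $\xi_i=x_i$. The mask changes it to $\lambda_1=\lambda_0+\frac{Nb}{2n}\mathbf 1$. Adding $x_i'$ shifts the mean by $\pm w$, where $w$ has four entries of size $18N\beta/\ell$ and four zeros.

The law of the block under prior $0$ is
$$\nu_0=(1-1/b)\,\Pi(\lambda_0)+(1/b)\,\Pi(\lambda_1).$$
Its law $\nu_1$ under prior $1$ satisfies $\nu_1-\nu_0=(1-1/b)D_0+(1/b)D_1$, where
$$D_j=\tfrac12\Pi(\lambda_j+w)+\tfrac12\Pi(\lambda_j-w)-\Pi(\lambda_j).$$
Write $\|D\|^2=\sum D^2/\Pi(\lambda_1)$, with the sum taken over count vectors. Since $\nu_0\ge\Pi(\lambda_1)/b$,
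$$\chi^2(\nu_1\|\nu_0)\le b\max_j\|D_j\|^2.$$

On $\mathbb R^8$, put $(y,y')=\sum_ey_ey'_e/\lambda_{1,e}$. Summing the Poisson series gives
$$\sum\frac{\Pi(\lambda_1+y)\,\Pi(\lambda_1+y')}{\Pi(\lambda_1)}=e^{(y,y')}.$$
Take $y=\lambda_j-\lambda_1$, $\sigma=(w,w)$ and $\tau=(y,w)$. Expanding the square yields
$$\|D_j\|^2=e^{(y,y)}\big[\cosh\sigma-1+(e^\sigma-1)\sinh^2\tau+(\cosh\tau-1)^2\big].$$

Because $b^3\le n\beta^4$, we have $(y,y)\le4Nb/n\le4c_1\le1$. Hence $\tau^2\le\sigma$ by Cauchy–Schwarz. Also $\sigma\le CN\beta^2/(nb)\le1$. It follows that $\|D_j\|^2\le C\sigma^2$, and
$$\chi^2(\nu_1\|\nu_0)\le\frac{CN^2\beta^4}{n^2b}\le\frac{Cc_1^2}n.$$

The quantity $1+\chi^2$ is multiplicative over independent blocks. The total divergence is therefore at most $e^{Cc_1^2}-1$, for every $x$. Since total variation is at most $\sqrt{\chi^2}$, the lemma follows for small $c_1$. ∎

### A.2 Proof of Theorem 5.3

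If $B\le n^{1/3}$, then $B^2\le\sqrt{Bn}$ and Theorem 5.2 suffices. Assume $B>n^{1/3}$, and put
$$p=\frac Bn,\qquad K=\sqrt{Bn},\qquad \eta=\frac\beta{4p},\qquad T=\Big\lceil\frac{32B}{\beta^2}\Big\rceil.$$
We will use
$$1/p\le K,\qquad B\le K,\qquad \eta^2T\le3n/p,\qquad T\sqrt p\ge1,\qquad T/N\le\sqrt p.$$

For $z=(s,a)$, let $g_z=P_{a_1}(s)+P_a(s)$, so that $|f_z|\le g_z$ entrywise. By Chernoff's bound, with probability at least $1-\delta/4$, the inequalities
$$P\le2\bar P+CL/N,\qquad \bar P\le2P+CL/N,\qquad\tilde P\le2P+CL/N\tag{A.1}$$
hold in every entry. In particular, $\bar g_z\le6p$ and $\tilde g_z\le6p$.

**The candidates.** For a list $\mathcal Z$ of pairs, define its *heavy set*
$$H(\mathcal Z)=\Big\{j:\sum_{z\in\mathcal Z}\bar g_z(j)\ge p\Big\}.$$
Fix a large absolute constant $C_1$. A vector $V$ belongs to $\mathcal V$ if there are a list $\mathcal Z$ of length at most $4T\sqrt p$ and a list $z_1,\dots,z_t$ with $t\le T$ such that $|V|\le2$ on $H(\mathcal Z)$ and
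$$V(j)=\eta\sum_i\tilde f_{z_i}(j),\qquad\sum_i\tilde g_{z_i}(j)\le C_1L\sqrt p\qquad\text{for all }j\notin H(\mathcal Z).\tag{A.2}$$
There are at most $(nk)^{4T\sqrt p}$ heavy sets. Each has size at most $8T/\sqrt p\le CK/\beta^2$. We verify the conditions of Lemma 5.1 with margin $\beta/4$.

**Condition (i).** We run a variant of the perceptron [14] on the true constraints. This process is used only in the analysis.

After $z_1,\dots,z_t$ have been chosen and some of them marked, let $H_t$ be the heavy set of the marked ones. Let $U_t$ equal $V^*$ on $H_t$ and $\eta\sum_{i\le t}f_{z_i}$ elsewhere. If some $z$ has $f_zU_t<\beta/2$, take the first such $z$ as $z_{t+1}$ and mark it independently with probability $\sqrt p$. Otherwise stop.

The sets $H_t$ increase. So $U_{t+1}-V^*$ is obtained from $U_t-V^*+\eta f_{z_{t+1}}$ by setting some coordinates to zero. Since $\|f_z\|_2^2\le2p$,
$$\|U_{t+1}-V^*\|_2^2\le\|U_t-V^*\|_2^2-\eta\beta+2p\eta^2=\|U_t-V^*\|_2^2-\frac{\beta^2}{8p}.$$
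The initial value is at most $4n$. The process therefore stops within $T$ steps, whatever the marks are.

Let $\zeta_i\in\{0,1\}$ indicate the marks. For a state $j$, put $y_i=\bar g_{z_i}(j)/(6p)\in[0,1]$. Since $1-e^{-y}\ge y/2$ on $[0,1]$, the process
$$\exp\Big(\frac{\sqrt p}2\sum_{i\le t}y_i-\sum_{i\le t}\zeta_iy_i\Big)$$
is a supermartingale. By the maximal inequality, with probability at least $3/4$ it stays below $4n$ for all $j$ and $t$. By Markov's inequality, with probability at least $3/4$ there are at most $4T\sqrt p$ marks.

Fix an outcome of the marks with both properties, and write $U$ and $H$ for the final vector and heavy set. They depend on $P$ and $\bar P$, but not on $\tilde P$. For $j\notin H$ we have $\sum_i\zeta_iy_i<1/6$, and hence $\sum_i\bar g_{z_i}(j)\le CL\sqrt p$. By (A.1) and $T/N\le\sqrt p$, bounds of the same form hold for $g$ and $\tilde g$.

Let $V^\circ$ equal $V^*$ on $H$ and $\eta\sum_i\tilde f_{z_i}$ elsewhere. Then $V^\circ\in\mathcal V$ if $C_1$ is large enough.

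Conditionally on $\bar P$, the quantity $f_z(V^\circ-U)$ is a sum of independent centered terms, one for each sample in $\tilde P$. Each row enters with an integer weight of absolute value at most $T$. So each term is bounded by $2\eta Tp/N\le CB/(\beta N)$, and the total variance is at most
$$\frac{\eta^2T}N\sum_{j\notin H}f_z(j)^2\sum_ig_{z_i}(j)\le\frac{CLK}N.$$
By Bernstein's inequality, with probability at least $1-\delta/4$,
$$|f_z(V^\circ-U)|\le CL\sqrt{\frac KN}+\frac{CBL}{\beta N}\le\frac\beta4\qquad\text{for all }z.$$
Since $f_zU\ge\beta/2$, condition (i) follows.

**Condition (ii).** Condition on $\bar P$ and $\tilde P$ satisfying (A.1). Split each $V\in\mathcal V$ into its part on the heavy set and its part off that set. We bound the error of each part by $\beta/80$.

For the first part, apply Hoeffding's inequality and take a union bound over rows, heavy sets and sign patterns. With probability at least $1-\delta/4$, the error is at most
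$$C\sqrt{\frac{LT\sqrt p+K/\beta^2}N}\le C\sqrt{\frac{LK}{\beta^2N}}\le\frac\beta{80}.$$

By (A.2), the second part is bounded by $\Lambda=C_1\beta L/(4\sqrt p)$. We cover these functions by Maurey's empirical method [15]. Pad the list of the $\tilde f_{z_i}$ with zeros to length $T$, draw $q$ terms uniformly with replacement, and multiply their sum by $\eta T/q$. At each $j$ off the heavy set, this is an unbiased estimate of $V(j)$ with variance at most
$$\frac{\eta^2T}q\sum_i\tilde f_{z_i}(j)^2\le\frac{CLK}q.$$
Hence, in $L^2$ of any probability measure, the covering numbers of the second parts satisfy
$$\log\mathcal N(\varepsilon)\le L\big(4T\sqrt p+1+CLK/\varepsilon^2\big)\le CL^3K/\varepsilon^2\qquad(0<\varepsilon\le\Lambda).$$
The last step uses $T\sqrt p\ge1$ and $T\sqrt p\,\Lambda^2\le CL^2K$.

By symmetrization and the truncated form of Dudley's inequality [16], the expected uniform error at one row is at most
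$$C\Big(\varepsilon_0+N^{-1/2}\int_{\varepsilon_0}^\Lambda\sqrt{\log2\mathcal N(\varepsilon)}\,d\varepsilon\Big)$$
for any $0<\varepsilon_0\le\Lambda$. With $\varepsilon_0=c\beta$, this is at most $\beta/160+CL^{5/2}\sqrt{K/N}$.

By the bounded differences inequality, with probability at least $1-\delta/4$, the uniform error at every row exceeds its mean by at most
$$C\Lambda\sqrt{L/N}\le C\beta L^{3/2}\sqrt{K/N}.$$
For $N\ge CL^5K/\beta^4$, the total is at most $\beta/80$. This proves condition (ii), and Lemma 5.1 completes the proof. ∎
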